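# A Short Convergence Proof for Quantized Optimistic Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Optimistic Dual Averaging (QODA), due to Nguyen et al. (2025), solves distributed monotone variational inequalities (VIs) from layer-wise quantized messages. We give a short, self-contained proof that it converges at rate $\mathcal O(1/T)$ under relative noise without co-coercivity, keeping the original hypotheses and learning rates. The proof uses three elementary lemmas and one estimate on consecutive dual vectors. We also derive the layer-wise variance bound, with its exact constant, in a few lines. The two rates that were stated without almost sure boundedness fail in that generality. We give counterexamples in the plane and prove both rates for bounded oracles.

## 1 Introduction

Distributed solvers for min-max problems and games can spend much of their time exchanging dual vectors. Nguyen et al. (2025), cited below as [N25], reduce this cost in two ways. They give each type of layer its own quantization levels, and they use an optimistic update that needs one message per node in each round.

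Their analysis contains a variance bound, a code-length bound and three convergence theorems. None is labelled the main theorem. We give that role to [N25, Theorem 6.2], the $\mathcal O(1/T)$ rate for merely monotone operators. Its proof is by far the longest, with more than a dozen auxiliary statements. We also treat the variance bound and the other two rates. The code-length bound is already a direct application of source coding, and we do not revisit it.

### 1.1 Summary of Contributions

- **A Short Proof of the Fast Rate**: Theorem 2 proves [N25, Theorem 6.2] under the same hypotheses, with an explicit constant. Remark 1 explains how the printed $\mathcal O(\cdot)$ has to be read. The earlier proof uses a noise-free surrogate iterate, a quasi-descent inequality summed in two ways, a split at a critical step size and a moment-comparison lemma. Our proof needs none of these.

- **A Direct Variance Bound**: Theorem 1 recovers [N25, Theorem 5.1] exactly. Maximizing a quadratic replaces the interpolation through $L^p$ quasi-norms and the optimization over $p$.

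- **Corrections to the Other Two Rates**: [N25, Theorems 5.5 and 5.7] assume only second moments of the noise. We do not prove them as printed, since Theorem 4 refutes them. Theorem 3 proves their rates in $T$ for almost surely bounded oracles.

### 1.2 Related Works

The closest earlier work is Hsieh et al. (2022), whose argument [N25] follows. We know of no shorter published argument for these learning rates. The separated rates are theirs, as is the insight that extrapolation creates a negative drift which outgrows the error terms. They also allow player-specific rates, which we do not consider. Our contribution is a cheaper way to obtain and use that drift.

For a single learning rate we use known ideas: the optimistic regret inequality (Rakhlin & Sridharan, 2013; Joulani et al., 2017; Hsieh et al., 2021), a split at a threshold step size (Bach & Levy, 2019), and self-bounding under co-coercivity (Antonakopoulos et al., 2021). Novoselov et al. (2026) study optimal relative-noise rates for methods that know the problem parameters.

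The variance bound for a single sequence of levels is due to Ramezani-Kebrya et al. (2023), building on Faghri et al. (2020).

Rare large errors are known to harm AdaGrad-type methods in minimization (Chezhegov et al., 2024; Ou & Wang, 2026), and our counterexamples exploit the same weakness. On compact domains, finite variance is enough for adaptive extra-gradient methods (Chakraborty et al., 2026).

**Paper organization**: Sections 2–4 fix the setting. Section 5 states the guarantees and Section 6 the counterexamples. All proofs are in the appendices, with the main one in Appendices B.1–B.2.

## 2 Preliminaries

### 2.1 Common Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm, $q\ge1$. Empty sums are zero.

### 2.2 Variational Inequalities

Throughout, $A:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and monotone, meaning $\langle A(x)-A(y),x-y\rangle\ge0$. Its VI has a solution $x^\star$, which on $\mathbb R^d$ means $A(x^\star)=0$. For a compact set $\mathcal X\ni x^\star$ and a starting point $X_1$, let

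$$\operatorname{Gap}(x)=\sup_{p\in\mathcal X}\langle A(p),x-p\rangle,\qquad D=\sup_{p\in\mathcal X}\|p-X_1\|.$$

Taking $p=x^\star$ shows that $\operatorname{Gap}\ge0$. We translate coordinates so that $X_1=0$. The operator is *$\beta$-co-coercive*, for $\beta>0$, if $\langle A(x)-A(y),x-y\rangle\ge\beta\|A(x)-A(y)\|^2$ for all $x,y$.

### 2.3 Noise Models

An oracle call at $x$ returns $g(x;\omega)$, where $\omega$ is a fresh sample and $\mathbb E\,g(x;\omega)=A(x)$. Each of the following conditions, when assumed, holds for all $x$.

**Assumption 1 (Absolute Noise).** $\mathbb E\|g(x;\omega)-A(x)\|^2\le\sigma^2$.

**Assumption 2 (Relative Noise).** $\mathbb E\|g(x;\omega)-A(x)\|^2\le\sigma_R\|A(x)\|^2$.

**Assumption 3 (Almost Sure Boundedness).** $\|g(x;\omega)\|\le J$ almost surely.

## 3 Layer-wise Quantization

Each coordinate has a type $m\in\{1,\dots,M\}$, and each type has levels

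$$0=\ell^m_0<\ell^m_1<\dots<\ell^m_{\alpha_m+1}=1,\qquad \alpha_m\ge1.$$

To quantize $v\ne0$, round $u_i=|v_i|/\|v\|_q$ at random to one of the two surrounding levels of its type, so that the mean stays $u_i$. Then multiply by $\|v\|_q\operatorname{sign}(v_i)$. Call the resulting vector $Q(v)$, and set $Q(0)=0$. By construction, $\mathbb E\,Q(v)=v$.

## 4 Quantized Optimistic Dual Averaging

In round $t$, each of $K$ nodes independently calls the oracle at a common point $x_t$ and quantizes the answer. The levels may depend on earlier rounds. Let $\hat V_{k,t}$ be the message of node $k$, with $\hat V_{k,0}=0$. QODA sets

$$g_t=\frac1K\sum_{k=1}^K\hat V_{k,t},\qquad X_t=-\eta_t\sum_{s<t}g_s,\qquad x_t=X_t-\gamma_tg_{t-1},$$

and outputs $\bar x_T=\frac1T\sum_{t\le T}x_t$. In [N25], $x_t$ and $\hat V_{k,t}$ carry the index $t+1/2$.

There are two schedules of learning rates. The first is

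$$\eta_t=\gamma_t=\Big(1+\sum_{s<t}\delta_s\Big)^{-1/2},\qquad \delta_s=\frac1{K^2}\sum_k\|\hat V_{k,s}-\hat V_{k,s-1}\|^2.\tag{Std}$$

The second has a parameter $\hat q\in(0,1/4]$:

$$\gamma_t=\Lambda_{t-2}^{\hat q-1/2},\qquad \eta_t=(\Lambda_{t-2}+\mu_{t-2})^{-1/2},\tag{Alt}$$

where

$$\Lambda_t=1+\frac1{K^2}\sum_{s=1}^t\sum_k\|\hat V_{k,s}\|^2,\qquad \mu_t=\sum_{s=1}^t\|X_{s+1}-X_s\|^2.$$

In both schedules $\eta_t\le1$ is non-increasing, and $\eta_t$ and $x_t$ are known before round $t$. Under (Alt), $\gamma_t$ is already known before round $t-1$.

## 5 Theoretical Guarantees

### 5.1 Layer-wise Quantization Bounds

Let $\bar\ell=\max_m\max_{1\le j\le\alpha_m}\ell^m_{j+1}/\ell^m_j$, let $\bar\ell_1=\max_m\ell_1^m$, and put $c=\bar\ell_1d^{1/\min\{q,2\}}$.

**Theorem 1 (Variance Bound).** *For every $v$ we have $\mathbb E\|Q(v)-v\|^2\le\varepsilon_Q\|v\|^2$, where*

$$\varepsilon_Q=\frac{(\bar\ell-1)^2}{4\bar\ell}+\begin{cases}c^2/4,&c<2,\\ c-1,&c\ge2.\end{cases}$$

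*Moreover, $\|Q(v)\|\le(3+4\varepsilon_Q)\|v\|$ always holds.*

The proof is in Appendix A. The condition $c\ge2$ is the condition $d\ge d_{th}$ of [N25].

### 5.2 Convergence Bounds

Under Assumption 3, fix constants $\varepsilon$ and $B$ such that, in every round,

$$\mathbb E\|Q(v)-v\|^2\le\varepsilon\|v\|^2\ \text{ for all }v,\qquad \|\hat V_{k,t}\|\le B.$$

By Theorem 1, any upper bound $\varepsilon$ on the values of $\varepsilon_Q$ works, with $B=(3+4\varepsilon)J$. This places no restriction on the levels: since $\|Q(v)\|\le d\|v\|$, the choice $\varepsilon=d^2$, $B=dJ$ is always available. Put $\kappa=(1+\varepsilon)(1+\sigma_R)$.

**Theorem 2 (Relative Noise without Co-coercivity).** *Run QODA with (Alt) under Assumptions 2 and 3, and let $H=D^2+4K(1+L)^2$. For every $T\ge1$,*

$$\mathbb E\operatorname{Gap}(\bar x_T)\le\frac1T\left[2D^4+6(1+L)^2B^2+K+H\Big(\frac{\kappa H}{K}\Big)^{1/(2\hat q)}\right].$$

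The proof is in Appendix B.2.

**Remark 1.** [N25] prints this rate as $\mathcal O\big((\sigma_R\bar\varepsilon_Q+\bar\varepsilon_Q+\sigma_R)D^4/T\big)$, where $\bar\varepsilon_Q$ is the time average of $\varepsilon_Q$. The hidden constant necessarily depends on the problem parameters, including the displayed ones. To see this, take $d=1$, $\mathcal X=[0,D]$ with $D\le1$, and an exact oracle for $x-D/2$ clipped to $[-1,1]$. At $T=1$ the gap is $D^2/16$, whatever $K$, $\sigma_R$ and $\varepsilon_Q$ are. The same example rules out the overall factor $1/K$ in [N25, Theorem 5.7].

We therefore read $\mathcal O(\cdot)$ as hiding a constant that depends on the parameters but not on $T$. For large $D$, the estimates in [N25, Appendices F–G] give a constant of order $(1+\sigma_R)^{1/(2\hat q)}D^{2+2/\hat q}$ before quantization. Ours is of order $\kappa^{1/(2\hat q)}D^{2+1/\hat q}$. Those appendices work with $\Lambda_t=1+\sum_{s\le t}\|g_s\|^2$. For that variant, our proof gives Theorem 2 with $K$ replaced by $1$.

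The same lemmas handle the first schedule, as shown in Appendix B.3.

**Theorem 3 (A Single Learning Rate).** *Run QODA with (Std) under Assumption 3. There is a constant $C$, depending only on $L,J,B,D,K$ and in (b) also on $\kappa,\beta$, such that the following hold for all $T\ge1$.*

*(a) Under Assumption 1,*

$$\mathbb E\operatorname{Gap}(\bar x_T)\le(D^2+13)\sqrt{\frac{6(\sigma^2+\varepsilon J^2)}{TK}}+\frac CT.$$

*(b) Under Assumption 2, if $A$ is $\beta$-co-coercive, then $\mathbb E\operatorname{Gap}(\bar x_T)\le C/T$.*

## 6 Beyond the Almost Sure Boundedness Model

[N25, Theorems 5.5 and 5.7] assert the rates of Theorem 3 without Assumption 3. Their proof bounds $\mathbb E[(\eta_t-\eta_{t+1})\delta_t]$ using a bound on $\mathbb E\,\delta_t$, although $\eta_{t+1}$ depends on $\delta_t$. The next result, proved in Appendix C, shows that an additional hypothesis is needed.

**Theorem 4 (Second Moments Do Not Suffice).** *Consider QODA with (Std), $K=1$ and $d=2$.*

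*(a) There is a fixed problem satisfying Assumption 1, with $L=\sigma=1$, on which $\mathbb E\operatorname{Gap}(\bar x_T)=\Omega(T^{-2/5})$ for every choice of levels.*

*(b) Consider all $\frac12$-co-coercive problems satisfying Assumption 2 with $L=1$, $D=2$, $\sigma_R=36$ and $\varepsilon_Q\le1$. The supremum of $T\,\mathbb E\operatorname{Gap}(\bar x_T)$ over these problems and over $T$ is infinite.*

**Remark 2.** Part (a) excludes an $\mathcal O(1/\sqrt T)$ rate whatever the constant depends on. Part (b) excludes an $\mathcal O(1/T)$ rate whose constant depends only on the parameters in the hypotheses. It leaves open a constant that depends on the particular operator and oracle.

## 7 Conclusion and Future Directions

The fast rate of QODA follows from the regret bound of ordinary dual averaging and one use of Lipschitz continuity. Assumption 3 forces $A$ to be bounded, so it excludes nontrivial bilinear games on $\mathbb R^d$. It would be useful to know whether Theorem 2 holds without it.

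## A Proof of the Variance Bound (Theorem 1)

A coordinate with surrounding levels $a\le u_i\le b$ contributes $\|v\|_q^2(b-u_i)(u_i-a)$ to the variance.

If $a>0$, the AM–GM inequality $(a+b)u_i\le ab+\frac{(a+b)^2}{4ab}u_i^2$ gives

$$(b-u_i)(u_i-a)\le\frac{(b-a)^2}{4ab}u_i^2\le\frac{(\bar\ell-1)^2}{4\bar\ell}u_i^2.$$

Together these coordinates contribute at most $\frac{(\bar\ell-1)^2}{4\bar\ell}\|v\|^2$.

Let $w$ be the restriction of $v$ to the coordinates with $a=0$. Since $\|w\|_1\le\sqrt d\,\|w\|$ and $\bar\ell_1\sqrt d\,\|v\|_q\le c\|v\|$, these coordinates contribute at most

$$\bar\ell_1\|v\|_q\|w\|_1-\|w\|^2\le c\|v\|\|w\|-\|w\|^2\le\|v\|^2\max_{0\le s\le1}(cs-s^2).$$

The maximum is $c^2/4$ if $c<2$ and $c-1$ otherwise, which proves the variance bound.

Finally, $|Q(v)_i|\le\bar\ell|v_i|+\bar\ell_1\|v\|_q$, so $\|Q(v)\|\le(\bar\ell+c)\|v\|$. The two summands of $\varepsilon_Q$ are nonnegative, and they are at least $(\bar\ell-2)/4$ and $c-1$ respectively. Hence $\bar\ell+c\le3+4\varepsilon_Q$. ∎

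## B Analysis in the Almost Sure Boundedness Model

Let $\mathbb E_t$ denote expectation given everything before round $t$. Put $a_t=A(x_t)$ and $\xi_t=g_t-a_t$, so that $\mathbb E_t\hat V_{k,t}=a_t$ and $\mathbb E_t\xi_t=0$. Under Assumption 2, averaging first over the quantization and then over the oracle gives

$$\mathbb E_t\|\hat V_{k,t}\|^2\le\kappa\|a_t\|^2.\tag{1}$$

Fix $T$. By Assumption 3, all random variables below are bounded. Define

$$R=\sup_{p\in\mathcal X}\sum_{t=1}^T\langle g_t,x_t-p\rangle,\qquad Z=\sum_{t=1}^T\eta_t\|\xi_t\|^2.$$

### B.1 Useful Lemmas

All three lemmas are of a standard kind. The first is the be-the-leader bound for dual averaging (Kalai & Vempala, 2005; Nesterov, 2009).

**Lemma 1.** *For any vectors $h_t$ and $p$, the points $y_t=-\eta_t\sum_{s<t}h_s$ satisfy*

$$\sum_{t=1}^n\langle h_t,y_{t+1}-p\rangle\le\frac{\|p\|^2-\|y_{n+1}-p\|^2}{2\eta_{n+1}}-\sum_{t=1}^n\frac{\|y_{t+1}-y_t\|^2}{2\eta_t}.$$

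*Proof.* The quadratic $F_t(y)=\sum_{s<t}\langle h_s,y\rangle+\frac{\|y\|^2}{2\eta_t}$ equals $F_t(y_t)+\frac{\|y-y_t\|^2}{2\eta_t}$. As $\eta_{t+1}\le\eta_t$,

$$F_{t+1}(y_{t+1})\ge F_t(y_t)+\frac{\|y_{t+1}-y_t\|^2}{2\eta_t}+\langle h_t,y_{t+1}\rangle.$$

Sum over $t$, and use $F_1(y_1)=0$ and $F_{n+1}(y_{n+1})=F_{n+1}(p)-\frac{\|p-y_{n+1}\|^2}{2\eta_{n+1}}$. ∎

The second passes from regret to the gap, keeping the supremum inside the expectation.

**Lemma 2.** $\;T\,\mathbb E\operatorname{Gap}(\bar x_T)\le\mathbb E\big[R+\frac{D^2}{2\eta_{T+1}}+\frac Z2\big]$.

*Proof.* Let $\Xi_t=\sum_{s\le t}\xi_s$. For $p\in\mathcal X$, monotonicity and Young's inequality for $\langle\Xi_T,p\rangle$ give

$$T\langle A(p),\bar x_T-p\rangle\le\sum_t\langle a_t,x_t-p\rangle\le R-\sum_t\langle\xi_t,x_t\rangle+\frac{D^2}{2\eta_{T+1}}+\frac{\eta_T}2\|\Xi_T\|^2.$$

The right side does not involve $p$, and $\mathbb E\langle\xi_t,x_t\rangle=0$. Since $\eta_t$ is known before round $t$, we have $\mathbb E\,\eta_t\|\Xi_t\|^2=\mathbb E\,\eta_t\|\Xi_{t-1}\|^2+\mathbb E\,\eta_t\|\xi_t\|^2$. As $\eta_t$ is non-increasing, induction gives $\mathbb E\,\eta_T\|\Xi_T\|^2\le\mathbb EZ$. ∎

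The third is the summation lemma of Auer et al. (2002), with a delay as in Hsieh et al. (2022).

**Lemma 3.** *Let $S_t=1$ for $t\le0$, and let $0\le S_t-S_{t-1}\le h$. For every integer $j\ge1$,*

$$\sum_{t=1}^n\frac{S_t-S_{t-1}}{\sqrt{S_{t-j}}}\le2\sqrt{S_n}+jh.$$

*Proof.* The $t$-th term is at most $2(\sqrt{S_t}-\sqrt{S_{t-1}})+h(S_{t-j}^{-1/2}-S_t^{-1/2})$. Both parts telescope. ∎

### B.2 GAP Analysis without Co-coercivity (Theorem 2)

Write $\Lambda=\Lambda_{T-1}$, $\mu=\mu_T$, $m_t=\|X_{t+1}-X_t\|$ and $e_t=\|x_t-X_t\|=\gamma_t\|g_{t-1}\|$. By convexity, $\|g_t\|^2\le K(\Lambda_t-\Lambda_{t-1})\le B^2$. Applying Lemma 3 to all terms but the last gives

$$W:=\sum_{t=1}^T\frac{\|g_t\|^2}{\sqrt{\Lambda_{t-2}}}\le2K\sqrt\Lambda+3B^2.\tag{2}$$

Both $\eta_t$ and $\gamma_{t+1}^2$ are at most $\Lambda_{t-2}^{-1/2}$, the latter because $\hat q\le1/4$. Also $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|g_t\|^2$. Therefore

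$$\sum_{t\le T}\eta_t\|g_t\|^2\le W,\qquad \sum_{t\le T}e_t^2\le W,\qquad \mathbb EZ\le\mathbb EW.\tag{3}$$

**Step 1: dual averaging.** Decompose

$$\langle g_t,x_t-p\rangle=\langle g_t,X_{t+1}-p\rangle+\langle g_t,X_t-X_{t+1}\rangle-\gamma_t\langle g_t,g_{t-1}\rangle.$$

Sum the first term using Lemma 1, and bound the second by $\eta_t\|g_t\|^2+m_t^2/(4\eta_t)$. Since $\eta_t\le1$,

$$R\le\frac{D^2}{2\eta_{T+1}}+W-\frac\mu4-\sum_{t=2}^T\gamma_t\langle g_t,g_{t-1}\rangle.\tag{4}$$

**Step 2: consecutive dual vectors.** The rate $\gamma_t$ is known before round $t-1$, so conditioning twice gives

$$\begin{aligned}\mathbb E\,\gamma_t\langle g_t,g_{t-1}\rangle=\mathbb E\,\gamma_t\langle a_t,g_{t-1}\rangle&=\mathbb E\,\gamma_t\|a_{t-1}\|^2+\mathbb E\,\gamma_t\langle a_t-a_{t-1},g_{t-1}\rangle\\&\ge\mathbb E\,\gamma_t\|a_{t-1}\|^2-L\,\mathbb E\,e_t(e_t+m_{t-1}+e_{t-1}).\end{aligned}\tag{5}$$

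This is the step that shortens the proof. We do not split $g_{t-1}$ into signal and noise in the error term, and that term is only linear in $m_{t-1}$. It can therefore be absorbed in every round, however large the step sizes are. By (3) and Cauchy–Schwarz,

$$L\sum_{t=2}^Te_t(e_t+m_{t-1}+e_{t-1})\le2LW+L\sqrt{W\mu}\le(2L+2L^2)W+\frac\mu8.\tag{6}$$

For the main term, (1) and $\gamma_t\ge\Lambda^{\hat q-1/2}$ give

$$\mathbb E\sum_{t=2}^T\gamma_t\|a_{t-1}\|^2\ge\frac K\kappa\,\mathbb E\sum_{t=2}^T\gamma_t(\Lambda_{t-1}-\Lambda_{t-2})\ge\frac K\kappa\,\mathbb E\big[\Lambda^{1/2+\hat q}-1\big].\tag{7}$$

**Step 3: conclusion.** Insert (3)–(7) into Lemma 2. The total coefficient of $W$ is $\frac32+2L+2L^2\le2(1+L)^2$, and $1/\eta_{T+1}\le\sqrt\Lambda+\sqrt\mu$. Using (2) and $\kappa\ge1$, we obtain

$$T\,\mathbb E\operatorname{Gap}(\bar x_T)\le6(1+L)^2B^2+K+\mathbb E\Big[D^2\sqrt\mu-\frac\mu8\Big]+\mathbb E\Big[\sqrt\Lambda\Big(H-\frac K\kappa\Lambda^{\hat q}\Big)\Big].$$

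The first bracket is at most $2D^4$. The second is negative unless $\Lambda^{\hat q}\le\kappa H/K$, so it is at most $H(\kappa H/K)^{1/(2\hat q)}$. ∎

**Remark 3.** Only (7) uses relative noise. Replacing its right side by $0$ and using $\Lambda\le1+TB^2/K$ gives the $\mathcal O(1/\sqrt T)$ rate for (Alt) under absolute noise, stated in [N25, Appendix F].

### B.3 GAP Analysis for a Single Learning Rate (Theorem 3)

Here $C$ denotes a constant as in the theorem, and it may change from line to line. Put

$$\Delta_t=g_t-g_{t-1},\qquad b=\frac1{\eta_{T+1}},\qquad \Gamma=\sum_{t=1}^T\eta_t\|\Delta_t\|^2,\qquad P=\sum_{t=2}^T\|x_t-x_{t-1}\|^2.$$

Since $g_0=0$,

$$\sum_{t=1}^T\langle g_t,x_t-p\rangle=\sum_{t<T}\langle g_t+\Delta_t,x_{t+1}-p\rangle+\sum_{t<T}\langle\Delta_t,x_t-x_{t+1}\rangle+\langle\Delta_T,x_T-p\rangle.$$

Under (Std) we have $x_t=-\eta_t\sum_{s<t}(g_s+\Delta_s)$, so Lemma 1 bounds the first sum on the right. For the other terms use $\langle\Delta_t,y\rangle\le\eta_t\|\Delta_t\|^2+\|y\|^2/(4\eta_t)$. This yields

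$$R\le\tfrac12D^2b+\Gamma-\tfrac14P.\tag{8}$$

Next, $\|\Delta_t\|^2\le K\delta_t\le4B^2$. The nodes are conditionally independent and the mean minimizes mean squared distance, so

$$\mathbb E_t\|\xi_t\|^2=K^{-2}\sum_k\mathbb E_t\|\hat V_{k,t}-a_t\|^2\le\mathbb E_t\delta_t.$$

Lemma 3 gives $\sum_t\eta_t\delta_t\le2b+4B^2/K$, and hence

$$\Gamma\le2Kb+C,\qquad \mathbb EZ\le2\,\mathbb Eb+C.\tag{9}$$

Let $\eta_*=1/(24(1+L)^2)$. The rounds with $\eta_t>\eta_*$ form an initial segment containing $t=1$, and they contribute at most $K\eta_*^{-2}+4B^2$ to $\Gamma$. In every later round, $\Delta_t=(a_t-a_{t-1})+\xi_t-\xi_{t-1}$ gives

$$\eta_t\|\Delta_t\|^2\le\tfrac18\|x_t-x_{t-1}\|^2+3\eta_t\|\xi_t\|^2+3\eta_{t-1}\|\xi_{t-1}\|^2.$$

Thus $\Gamma\le C+P/8+6Z$. Combining this with Lemma 2, (8) and (9),

$$T\,\mathbb E\operatorname{Gap}(\bar x_T)\le(D^2+13)\,\mathbb Eb-\tfrac18\mathbb EP+C.\tag{10}$$

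**(a)** Let $\nu^2=\sigma^2+\varepsilon J^2$, which bounds $\mathbb E\|\hat V_{k,t}-a_t\|^2$. Jensen's inequality and the same three-term split at each node give

$$(\mathbb Eb)^2\le1+\sum_t\mathbb E\delta_t\le1+\frac3K\big(J^2+L^2\,\mathbb EP+2T\nu^2\big).$$

So $\mathbb Eb\le\nu\sqrt{6T/K}+C\sqrt{\mathbb EP}+C$. Insert this into (10), and note that $C\sqrt y-y/8$ is bounded above on $y\ge0$.

**(b)** Let $S=\sum_t\mathbb E\|a_t\|^2$. Co-coercivity, (8) and (9) give

$$\beta S\le\mathbb E\sum_t\langle a_t,x_t-x^\star\rangle=\mathbb E\sum_t\langle g_t,x_t-x^\star\rangle\le\mathbb ER\le C(1+\mathbb Eb).$$

By (1), $(\mathbb Eb)^2\le1+4\kappa S/K\le C(1+\mathbb Eb)$. Hence $\mathbb Eb\le C$, and (10) finishes the proof. ∎

## C Counterexamples (Theorem 4)

### C.1 Prescribing a Trajectory

Let $v_1,v_2,\dots$ be a finite or infinite sequence of vectors that the quantizer leaves unchanged, and let $v_0=0$. If the oracle returns them in order, QODA with (Std) and $K=1$ queries the points

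$$z_t=-\frac1{b_t}\Big(v_{t-1}+\sum_{s<t}v_s\Big),\qquad b_t^2=1+\sum_{s=1}^{t-1}\|v_s-v_{s-1}\|^2.$$

Put $r_t=\|v_t-A(z_t)\|$.

**Lemma 4.** *Suppose the $z_t$ are distinct, and let $\rho_t>0$. There is an unbiased oracle with variance at most $\rho_t$ at $z_t$ and zero elsewhere, under which $x_t=z_t$ for all $t$ with probability at least $\exp(-\sum_tr_t^2/\rho_t)$.*

*Proof.* At a point $z_t$ with $r_t>0$, return $v_t$ with probability $\rho_t/(\rho_t+r_t^2)$, and otherwise return $A(z_t)-\rho_tr_t^{-2}(v_t-A(z_t))$. The mean is $A(z_t)$ and the variance is $\rho_t$. Answer all other queries exactly. The claim follows from $\rho_t/(\rho_t+r_t^2)\ge e^{-r_t^2/\rho_t}$. ∎

### C.2 Absolute Noise

Let $A$ be the projection onto the convex set $\{(u,-w):|u|^{4/3}\le w\le1\}$, and let $\mathcal X=[-1,1]^2$. Then $A$ is monotone and $1$-Lipschitz, and $A(0)=0$.

Consider $z=(x,y)$ with $0<x\le y$, and write $A(z)=(u,-w)$. Monotonicity gives $xu-yw\ge0$, so $|u|^{4/3}\le w\le(x/y)|u|$. It follows that

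$$\|A(z)\|\le2(x/y)^3.\tag{11}$$

Now let $s=(x/(2y))^3$. The point $p=(s,-s^{4/3})\in\mathcal X$ satisfies $A(p)=p$, so

$$\operatorname{Gap}(z)\ge\langle p,z-p\rangle\ge xs/2-2s^2.\tag{12}$$

Take $v_t=-c_t(t^{-4/5},0)$ for odd $t$ and $v_t=-c_t(0,t^{-3/5})$ for even $t$, with $c_t\in[1,2]$. Their normalized coordinates are $0$ and $1$, so no quantizer changes them. We have $z_2\ne z_1$, and for $t\ge2$ different values of $c_t$ give $z_{t+1}$ different directions. We can thus choose the $c_t$ one at a time so that all $z_t$ are distinct.

Since $\sum_t\|v_t\|^2<\infty$, the $b_t$ are bounded, and so $z_t=(\Theta(t^{1/5}),\Theta(t^{2/5}))$. By (11), $r_t=O(t^{-3/5})$, which is square summable. Lemma 4 with $\rho_t=1$ gives an oracle with $\sigma=1$ under which QODA follows the whole sequence $(z_t)$ with positive probability.

On that event $\bar x_T=(\Theta(T^{1/5}),\Theta(T^{2/5}))$, so (12) gives $\operatorname{Gap}(\bar x_T)=\Omega(T^{-2/5})$. Off that event the gap is nonnegative. This proves (a). ∎

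### C.3 Relative Noise

Identify $\mathbb R^2$ with $\mathbb C$. Fix $n\ge1$, let $T$ be large, and put $\theta=\sqrt{n/T}$ and $\zeta=1-i\theta$. The constants in $O(\cdot)$ below depend only on $n$. Let

$$A(z)=i\theta\zeta(z+1)=(\theta^2+i\theta)(z+1),\qquad \mathcal X=\{p:|p+1|\le1\}.$$

For $\theta\le1/2$, this operator is $\frac12$-co-coercive and $1$-Lipschitz, and $D=2$.

Take $v_t=i\theta\zeta^{t-1}$ for $1\le t\le T$. Choose fixed levels that contain all normalized coordinates of these vectors, and add further levels until $\varepsilon_Q\le1$. We have $1\le|\zeta|^t\le e^{n/2}$, $\sum_{s<t}v_s=1-\zeta^{t-1}$ and $b_t=1+O(\theta^2)$. Therefore

$$z_1+1=\zeta^0,\qquad z_t+1=\zeta^t+O(\theta^2)\quad(2\le t\le T).$$

These points are distinct for large $T$, because $|\zeta^j-1|\ge\theta/2$ for all $j\ge1$. Indeed, $|\operatorname{Im}\zeta^j|\ge\sin(\arctan\theta)$ when $j\le1/\theta$, and $|\zeta|^j-1\ge j\theta^2/2$ when $j>1/\theta$.

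Next, $A(z_1)=\zeta v_1$, and $A(z_t)=\zeta^2v_t+O(\theta^3)$ for $t\ge2$. As $|v_t|\ge\theta$, this gives $r_t\le3\theta|A(z_t)|$ for large $T$. Apply Lemma 4 with $\rho_t=36|A(z_t)|^2$. The resulting oracle has $\sigma_R=36$, and QODA follows $(z_t)$ with probability at least $e^{-T\theta^2/4}=e^{-n/4}$.

On that event, maximizing over the circle $|p+1|=1$ gives

$$T\operatorname{Gap}(\bar x_T)\ge\Big|\sum_{t=1}^TA(z_t)\Big|-T\theta^2\ge|\zeta^2(1-\zeta^T)|-n-O(\theta).$$

Since $|\zeta|^T\to e^{n/2}$, this family of problems satisfies

$$\liminf_{T\to\infty}T\,\mathbb E\operatorname{Gap}(\bar x_T)\ge e^{-n/4}\big(e^{n/2}-1-n\big).$$

The right side is unbounded in $n$, which proves (b). ∎
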